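# Learning Mixed Membership Community Models with Arbitrary Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapping communities are commonly described by the mixed membership Dirichlet model of Airoldi et al. (2008). Efficient methods for learning it, beginning with the tensor method of Anandkumar, Ge, Hsu and Kakade, need a non-degenerate community connectivity matrix. In this paper, we show that no such condition is necessary. For any known overlap parameter $\alpha_0$, we learn every mixed membership model in polynomial time. The connectivity matrix and the community sizes are arbitrary, and the number of communities may be infinite. With $n$ nodes, $k$ communities and edge probabilities at most $p$, the error is $\sqrt{kp/n}+p(k/n)^{1/(2\max(\alpha_0,1))}$, up to poly-log factors. The first term is the error of spectral methods without overlap, so in sparse networks overlap costs only poly-log factors. When there are more than $k$ communities, the bound increases only by the error of the best $k$-community approximation. We also prove that the exponent in the second term is optimal for $\alpha_0>1$. As a special case, we determine the minimax rate $n^{-1/(2\alpha_0+1)}$ for dense mixed membership models with a Lipschitz connectivity kernel.

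## 1 Introduction

Individuals in a network usually belong to several communities. In the mixed membership stochastic block model (MMSB) of Airoldi et al. (2008), node $u$ draws a membership vector $\pi_u$ from a Dirichlet distribution. It links to node $v$ with probability $\pi_u^\top P\pi_v$, where $P$ is the community connectivity matrix. Anandkumar et al. (2014) gave the first guaranteed method for learning this model, by decomposing a tensor of $3$-star counts.

Their method needs $P$ to have full rank, and its guarantees deteriorate with the smallest singular value of $P$ and the size of the smallest community. They point out that the rank condition is absent when communities do not overlap (McSherry, 2001). To our knowledge, every later efficient method also needs a condition which makes the communities the corners of the cloud of nodes.

Such conditions exclude natural models. If communities lie along a political spectrum and interact through a smooth kernel, the singular values of $P$ decay very quickly. If communities are combinations of attributes with additive effects, $P$ has low rank. A committed centrist may then have exactly the same edge probabilities as a node which divides its time between left and right. No single node reveals whether the centrist community exists.

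In this paper, we show that the population of nodes does reveal it, at a polynomial rate and in polynomial time.

### 1.1 Summary of Results

Write the Dirichlet parameter as $\alpha=\alpha_0w$. The probability vector $w$ gives the community sizes, and $\alpha_0$ measures the overlap. Put $\bar\alpha:=\max(\alpha_0,1)$. We compare two models by the distance $\delta$, which is the average absolute difference of their connectivity matrices under the best matching of communities. Let $\Delta_k$ be the root mean square error of the best approximation of $P$ by $k$ blocks. It is zero if there are at most $k$ communities. Formal definitions are in Section 2.1.

The notation $\tilde O(\cdot)$ hides a constant depending only on $\alpha_0$ and a universal power of $\log n$.

**Theorem 1.1 (Main Result).** *There is a polynomial-time algorithm with the following guarantee. Let $G$ be an $n$-node network drawn from any MMSB model with overlap $\alpha_0$ and entries of $P$ at most $p$. Given $G$, $\alpha_0$, $p$ and any integer $k\ge1$, it returns a model $(\hat P,\hat w)$ with at most $k$ communities such that*
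$$\mathbb E\,\delta\big((\hat P,\hat w),(P,w)\big)=\tilde O\left(\Delta_k+\sqrt{\frac{kp}{n}}+p\Big(\frac kn\Big)^{1/(2\bar\alpha)}\right).\tag{1}$$
*For $\alpha_0>1$, no estimator satisfies (1) with a larger exponent in place of $1/(2\bar\alpha)$.*

Thus, up to logarithmic factors, error $\epsilon p$ in a $k$-community model is achieved with $np\gtrsim k/\epsilon^2$ and $n\gtrsim k/\epsilon^{2\bar\alpha}$. Both requirements are linear in $k$, for every $\alpha_0$.

**The price of overlap:** The term $\sqrt{kp/n}$ is the error of singular value thresholding for block models without overlap (Klopp and Verzelen, 2019). There is low-degree evidence that efficient methods cannot improve it in mean square loss (Luo and Gao, 2024). It dominates the last term of (1) whenever $p\le(k/n)^{1-1/\bar\alpha}$, and hence always when $\alpha_0\le1$.

**Infinitely many communities:** The true number of communities does not appear in (1), so the result extends to connectivity kernels on a continuum. For Lipschitz kernels, dense networks and $\alpha_0>1$, we show that the minimax rate is $n^{-1/(2\alpha_0+1)}$ up to poly-log factors.

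**Community memberships:** When there are at most $k$ communities, we also estimate the membership vectors at the same rate, in the seminorm which measures their effect on edge probabilities. For homogeneous models, a refined form of this bound gives the separation condition of Anandkumar et al. (2014), up to poly-log factors.

### 1.2 Overview of Techniques

**Transforms in place of moments:** A spectral embedding maps each node to a noisy Dirichlet average of unknown community profiles. By the Markov–Krein identity, the Stieltjes transform of the profiles in any direction is a ratio of two expectations over nodes. At resolution $\epsilon$, the denominator is at least of order $\epsilon^{\alpha_0}$, whatever the geometry of the profiles.

**Edge noise is not amplified:** Division by $\epsilon^{\alpha_0}$ appears to require embedding errors far below $\epsilon^{\alpha_0}$. We show that errors slightly below $\epsilon$ suffice. The moments of the noise are polynomials in the membership vector. By conjugacy of the Dirichlet distribution, the noise then changes both expectations by small multiples of the denominator itself.

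**Sparse recovery at all scales:** We convert the transforms into the masses of smoothed grid cells. The edge noise causes an error which is small in $\ell_1$, and the sampling of nodes causes one which is small in $\ell_2$. Keeping only the heaviest cells costs a factor $\sqrt k$ on the second error alone. This is why the sample size is linear in $k$.

### 1.3 Related Work

**Mixed membership models:** Hopkins and Steurer (2017) reach the Kesten–Stigum threshold for homogeneous $P$. Geometric methods allow other membership distributions, but identify the communities as the vertices of a simplex (Huang and Fu, 2019; Bhattacharyya and Kannan, 2020; Mao et al., 2021; Jin et al., 2024). They cannot find a community in the convex hull of the others.

**Topic models:** The closest results on linearly dependent components concern admixture models. Do et al. (2025) relate Dirichlet moments of all orders to the moments of a mixture model. They deduce identifiability and posterior contraction for a fixed number of topics, using documents of length $2K-1$ for $K$ general topics. Nguyen and Ho (2026) and the preprint arXiv:2612.41741 also use moment identities for Dirichlet means to study recovery in admixture models. Nguyen (2016) studies posterior contraction for the base measure of a hierarchical Dirichlet process. Our concern is an efficient algorithm for networks, with error bounds uniform over all models.

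**Dirichlet means and deconvolution:** The transform identity is classical (Cifarelli and Regazzini, 1990), as is the fact that the law of a Dirichlet mean determines the base measure when $\alpha_0$ is known (Lijoi and Regazzini, 2004). Our estimator is in the spirit of decompounding and Lévy measure estimation (Buchmann and Grübel, 2003; Neumann and Reiß, 2009). Rates of the form $n^{-1/(2\beta+1)}$ also occur in Wasserstein deconvolution (Dedecker et al., 2015).

**Sparse recovery:** We borrow the embedding of transportation distance into $\ell_1$ by nested grids from Indyk and Thaper (2003), and its combination with sparse recovery from Indyk and Price (2011).

## 2 Community Models and Their Transforms

### 2.1 Community Membership Models

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $W_1$ for the Wasserstein distance with Euclidean cost, and $\mathrm i$ for the imaginary unit. Complex powers and logarithms use the principal branch. Constants $C,c>0$ depend only on $\alpha_0$ and may change from line to line.

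**Mixed membership model:** There are $K$ communities with sizes $w_i>0$, and $P\in[0,p]^{K\times K}$ with $p\le1$. The columns $\pi_1,\dots,\pi_n$ of $\Pi$ are independent draws from $\mathrm{Dir}(\alpha_0w)$. For $\alpha_0=0$, this means that $\pi_u=e_i$ with probability $w_i$. Given $\Pi$, the edges $G_{uv}$, $u\ne v$, are independent with means $\pi_u^\top P\pi_v$. The proofs apply equally to undirected networks with symmetric $P$. Subscripts such as $\Pi_A$ and $G_{X,A}$ denote restrictions to sets of nodes.

We use the stick-breaking identity (Sethuraman, 1994)
$$\pi\overset d=(1-t)e_I+t\pi',\qquad I\sim w,\quad \Pr[t\le s]=s^{\alpha_0}\ \ (0\le s\le 1),\quad \pi'\overset d=\pi,\tag{2}$$
where $I,t,\pi'$ are independent.

**Error measures:** Define
$$\delta\big((\hat P,\hat w),(P,w)\big):=\min_Q\sum_{l,i,m,j}Q_{li}Q_{mj}\,|\hat P_{lm}-P_{ij}|,$$
where $Q$ ranges over couplings of $\hat w$ and $w$. This is the usual $L^1$ graphon distance, applied to the hidden community-level matrices. Next, let
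$$\Delta_k^2:=\min_{P'}\sum_{i,j}w_iw_j(P_{ij}-P'_{ij})^2,$$
where $P'\in[0,p]^{K\times K}$ is constant on the blocks defined by some partition of $[K]$ into at most $k$ groups. Finally, for $y\in\mathbb R^K$, let
$$|y|_P^2:=\sum_jw_j\big[(P^\top y)_j^2+(Py)_j^2\big].$$
Two membership vectors give identical edge probabilities exactly when $|\pi-\pi'|_P=0$.

### 2.2 Transforms Under Mixed Membership Models

**Proposition 2.1 (Markov–Krein identity).** *Let $\pi\sim\mathrm{Dir}(\alpha)$, $t\in\mathbb R^K$ and $T:=\sum_i\pi(i)t_i$. For $z\notin\mathbb R$, put $r_i:=1/(z-t_i)$ and $\Psi(z):=\prod_i(z-t_i)^{-\alpha_i}$. For all $j\ge0$ and $i_1,\dots,i_j\in[K]$,*
$$\mathbb E\big[\pi(i_1)\cdots\pi(i_j)\,(z-T)^{-\alpha_0-j}\big]=\Psi(z)\,r_{i_1}\cdots r_{i_j}\,\mathbb E\big[\pi(i_1)\cdots\pi(i_j)\big].$$

*Proof:* The case $\alpha_0=0$ is immediate. Otherwise, let $\Gamma_i\sim\mathrm{Gamma}(\alpha_i)$ be independent, with sum $\Gamma$. Then $\pi=(\Gamma_i/\Gamma)_i$ is independent of $\Gamma$. For large real $z$, computing $\mathbb E\exp(-\sum_i\Gamma_i(z-t_i-1))$ in two ways gives the case $j=0$, which extends by analytic continuation. Weighting $\mathrm{Dir}(\alpha)$ by $\pi(i_1)\cdots\pi(i_j)$ gives $\mathrm{Dir}(\alpha+e_{i_1}+\dots+e_{i_j})$, and the general case follows. $\square$

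**Remark (learning under exact transforms):** The cases $j=0,1$ give
$$S(z):=\sum_i\frac{w_i}{z-t_i}=\frac{\mathbb E(z-T)^{-\alpha_0-1}}{\mathbb E(z-T)^{-\alpha_0}}.\tag{3}$$
Define $I_\rho f:=\frac1{2\pi\mathrm i}\oint e^{\mathrm iz}f(z)\,dz$, taken around the rectangle $|\mathrm{Re}\,z|\le\rho+1$, $|\mathrm{Im}\,z|\le1$. If all $|t_i|\le\rho$, then $I_\rho S=\sum_iw_ie^{\mathrm it_i}$. Taking $t_i=\langle\xi,b_i\rangle$, we obtain the characteristic function of $\sum_iw_i\delta_{b_i}$ from the law of $\sum_i\pi(i)b_i$, for arbitrary vectors $b_i$.

## 3 Algorithm for Learning Mixed Membership Models

### 3.1 Embedding and Reconstruction

The algorithm takes a bound $R$ on the spread of the communities, for which $R=2p$ is always valid. Put $\kappa:=2(\alpha_0+1)$, and let $C_0$ be a large universal constant.

**Algorithm 1:** LearnModel$(G,k,\alpha_0,p,R)$

1. Fix disjoint sets $X,A,Y$ of $N:=\lfloor(n-1)/3\rfloor$ nodes each, and one further node $o$.
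2. Compute the rank-$k$ SVD $U\Lambda V^\top$ of $G_{X,A}/N$. Obtain $\tilde U,\tilde V$ by setting to zero the rows of $U,V$ with squared norm above $kp$. Embed each node $u\in[n]$ as
$$x_u:=N^{-1/2}\big(\tilde V^\top G_{u,A}^\top,\ \tilde U^\top G_{X,u}\big)\in\mathbb R^{2k}.$$
3. With $\sigma:=\sqrt{2kp/N}$, compute
$$\hat H=\sum_l\hat w_l\delta_{\hat b_l}\leftarrow\mathrm{Unmix}\big(\{x_u\}_{u\in Y},k,\alpha_0,\sigma,x_o,\,2R+C_0\sigma\log n\big).$$
4. Choose $\hat f_l,\hat g_l\in\mathbb R^k$ to minimize $\sum_l\hat w_l\|(\Lambda\hat f_l,\Lambda\hat g_l)-\hat b_l\|$, subject to $\sum_l\hat w_l\hat f_l\hat f_l^\top\preceq\kappa I$ and $\sum_l\hat w_l\hat g_l\hat g_l^\top\preceq\kappa I$. Let $\hat P_{lm}$ be $\hat f_l^\top\Lambda\hat g_m$, clipped to $[0,p]$.
5. Choose probability vectors $\hat\pi_u$ to minimize $\sum_u\|x_u-\sum_l\hat\pi_u(l)\hat b_l\|$, subject to $\frac1n\sum_u\hat\pi_u=\hat w$.

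### 3.2 Unmixing Under Empirical Transforms

The procedure Unmix receives $N$ points, a noise level $\sigma$, and a ball with center $x_0$ and radius $R$ which contains the community profiles.

**Parameters:** Set
$$D:=\Big\lceil\frac{\log N}{\log\log N}\Big\rceil,\quad J:=2\lceil2\log_2N\rceil,\quad L:=(2J+2)D,\quad \ell:=4D\sqrt{\log N}.$$
Increase $R$, if necessary, to $128(\alpha_0+J)\sigma$. The *scales* are the numbers $s=\ell R,\ \ell R/2,\ \ell R/4,\dots$ which are at least
$$s_*:=\ell\max\big\{128(\alpha_0+J)\sigma,\ R(k/N)^{1/(2\bar\alpha)}\big\}.$$

**Smoothed cells:** Let $\varphi_1$ be the density of $LU_0+U_1+\dots+U_{2J+1}$, with independent $U_j$ uniform on $[0,1]$, and let $\varphi(y):=\prod_{d\le D}\varphi_1(y_d)$. Given a matrix $\Omega$ with $D$ rows, the *cell vector* of a measure $\mu$ at scale $s$ is
$$q_s(\mu)(m):=\int\varphi\big(\Omega(x-x_0)/s-m\big)\,\mu(dx),\qquad m\in\mathbb Z^D.$$
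With $\hat\varphi(\xi):=\int\varphi(y)e^{-\mathrm i\langle\xi,y\rangle}dy$, define
$$\mathcal T\psi(m):=(2\pi)^{-D}\int\hat\varphi(\xi)\psi(\xi)e^{-\mathrm i\langle\xi,m\rangle}d\xi.$$
By Fourier inversion, $q_s(\mu)=\mathcal T\psi$ when $\psi$ is the characteristic function of $\Omega(x-x_0)/s$ under $\mu$. Below, $[\,\cdot\,]_3$ is projection onto the complex disk of radius $3$, and a ratio with zero denominator is read as zero.

**Procedure 1:** Unmix$(x_1,\dots,x_N,k,\alpha_0,\sigma,x_0,R)$

1. Draw $\Omega$ with independent standard Gaussian entries.
2. For each scale $s$, put $\rho:=8\ell R/s+1$. For $\xi\in[-8,8]^D$, let $\tilde T_u$ be $\langle\xi,\Omega(x_u-x_0)\rangle/s$ clipped to $[-\rho,\rho]$, and define
$$\hat S(z):=\left[\frac{\sum_u(z-\tilde T_u)^{-\alpha_0-1}}{\sum_u(z-\tilde T_u)^{-\alpha_0}}\right]_3,\qquad\hat\psi_s(\xi):=[I_\rho\hat S]_3.$$
Outside this cube, set $\hat\psi_s:=0$.
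3. Evaluate $\mathrm{Re}\,\mathcal T\hat\psi_s$ on $\mathcal C_s:=\bigcup_u\mathrm{supp}\,q_s(\delta_{x_u})$. Form $\hat q_s$ by keeping the $3kL^D$ entries of largest magnitude (all of them, if there are fewer).
4. Find the probability measure $\tilde H$ on $\{x_1,\dots,x_N\}$ which minimizes $\sum_ss\,\|q_s(\tilde H)-\hat q_s\|_1$.
5. Run a constant-factor $k$-median algorithm on $\tilde H$, with centers among the $x_u$ (Charikar et al., 2002). Move the mass of $\tilde H$ to the nearest centers and return the result $\hat H$.

**Computational complexity:** There are $O(\log N)$ scales. Since $L^D\le N^{2+o(1)}$, Lemma A.2 gives $|\mathcal C_s|\le N^{3+o(1)}$. Every integral has a bounded integrand and a domain of polynomial volume. Monte Carlo integration therefore gives all entries in step 3 to accuracy $N^{-5}$, with probability $1-1/N$, in polynomial time. The remaining optimizations are convex programs of polynomial size, which we solve to inverse-polynomial accuracy. The exponent of the running time does not depend on $\alpha_0$.

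## 4 Sample Analysis for the Learning Algorithm

### 4.1 General Mixed Membership Models

**[A1] Known overlap:** The value $\alpha_0\ge0$ is given, as in Anandkumar et al. (2014).

**[A2] Known upper bounds:** The inputs satisfy $p\ge\max_{i,j}P_{ij}$ and $R\ge\max_{i,j}|e_i-e_j|_P$.

Neither assumption restricts $P$, $w$ or $K$. Put
$$\varepsilon:=\Delta_k+\sqrt{kp/n}+R\,(k/n)^{1/(2\bar\alpha)}.$$

**Theorem 4.1 (Guarantees on estimating $P$, $w$).** *Under A1–A2, Algorithm 1 satisfies $\mathbb E\,\delta((\hat P,\hat w),(P,w))=\tilde O(\varepsilon)$.*

**Theorem 4.2 (Guarantees on estimating $\Pi$).** *Assume also that $K\le k$. There is a data-dependent map $\tau$ from estimated to true communities such that, with $\tau\hat\pi_u:=\sum_l\hat\pi_u(l)e_{\tau(l)}$,*
$$\mathbb E\,\frac1n\sum_u|\tau\hat\pi_u-\pi_u|_P=\tilde O(\varepsilon).$$

Both theorems rest on the following guarantee for Procedure 1, which makes no reference to networks.

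**Lemma 4.1 (Unmixing).** *Let $F\in[0,p]^{2N\times K}$, and let vectors $a_1,\dots,a_{2N}$ satisfy $p\sum_v\|a_v\|^2\le\sigma^2$ and $\max_v\|a_v\|\le\sigma$. Put $b_i:=\sum_vF_{vi}a_v$ and $H:=\sum_iw_i\delta_{b_i}$. Suppose that $\|b_i-x_0\|\le R$ outside a set of communities of weight at most $N^{-4}$.*

*Let $x_1,\dots,x_N$ be independent copies of $\sum_vG_va_v$, where $\pi\sim\mathrm{Dir}(\alpha)$ and, given $\pi$, the $G_v$ are independent Bernoulli variables with means $(F\pi)_v$. For $k\le N$ and every probability measure $H_k$ with at most $k$ atoms, Procedure 1 satisfies*
$$\mathbb E\,W_1(\hat H,H)=\tilde O\big(W_1(H,H_k)+\sigma+R(k/N)^{1/(2\bar\alpha)}\big).$$

### 4.2 Infinitely Many Communities and a Lower Bound

In a *kernel model*, $P:[0,1]^2\to[0,p]$ is measurable, and $\pi_u$ is a Dirichlet process with concentration $\alpha_0$ and uniform base measure. The edge probabilities are $\iint P\,d\pi_u\,d\pi_v$. The definitions of $\delta$ and $\Delta_k$ carry over, with integrals in place of sums. We call the model *Lipschitz* if $P$ is $p$-Lipschitz in each variable.

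**Corollary 4.1 (Kernel models).** *The bound (1) holds for every kernel model. For Lipschitz models, a suitable $k$ gives expected error $\tilde O\big(p\,(np)^{-1/3}+p\,n^{-1/(2\bar\alpha+1)}\big)$.*

*Proof:* Average $P$ over a $K\times K$ grid to get a finite model $P_K$, so that $P_K\to P$ in $L^2$. The two networks can be coupled to differ with probability at most $n^2\|P-P_K\|_{L^1}$. Measurable partitions are approximated by unions of grid intervals, so $\limsup_K\Delta_k(P_K)\le\Delta_k(P)$. Apply Theorem 4.1 with $R=2p$ and let $K\to\infty$. For Lipschitz models, $\Delta_k\le2p/k$, and we take $k=\lceil\min\{(np)^{1/3},n^{1/(2\bar\alpha+1)}\}\rceil$. $\square$

**Theorem 4.3 (Lower bound).** *Let $\alpha_0>1$, let $n$ be large, and put $k:=\lceil n^{1/(2\alpha_0+1)}\rceil$. Every estimator has worst-case expected $\delta$-error at least*
$$c\,p\,n^{-1/(2\alpha_0+1)}\asymp p\,(k/n)^{1/(2\alpha_0)}$$
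*over Lipschitz models, and also over $k$-community models with entries at most $p$. This holds even when $P$ is known to have rank two.*

The upper bounds match this, up to poly-log factors, whenever $p\ge n^{-2(\alpha_0-1)/(2\alpha_0+1)}$. Theorem 4.1 with $R=2p$ and Theorem 4.3 with $p=1$ together give Theorem 1.1.

### 4.3 Proof Outline

**Step 1: Candidates and cells.** Some $k$ sample points carry a good approximation of $H$, and cell vectors control the distance between measures on sample points. See Appendices A.1 and A.2.

**Step 2: Perturbation of the transform.** We bound the effects of edge noise and of node sampling on (3), and deduce Lemma 4.1. See Appendices A.3–A.5.

**Step 3: Reconstruction.** The matrix $P$ is close to a bilinear function of the profiles, whose factors have bounded second moments. Imposing these bounds on the estimate avoids any matrix inversion. See Appendix B.

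**Step 4: Lower bound.** Oscillations of the community sizes at resolution $h$ change the density of the nodes by only $h^{\alpha_0}$. See Appendix C.

### 4.4 Comparison with Previous Results

Consider $k$ equal communities with $P_{ii}=p$ and $P_{ij}=q<p$. Then $|y|_P=(p-q)\sqrt{2/k}\,\|y\|$ for $y$ with zero sum, and we may take $R=2(p-q)/\sqrt k$. Theorem 4.2 gives
$$\mathbb E\,\frac1n\sum_u\|\tau\hat\pi_u-\pi_u\|=\tilde O\left(\frac{k\sqrt p}{(p-q)\sqrt n}+\Big(\frac kn\Big)^{1/(2\bar\alpha)}\right).$$
This vanishes when $(p-q)/\sqrt p$ exceeds $k/\sqrt n$ by a poly-log factor. For fixed $\alpha_0$, that is the separation required by Anandkumar et al. (2014).

Where it applies, their method keeps several advantages. It is much faster, controls the worst community, recovers supports exactly, and depends polynomially on $\alpha_0$. By Theorem 4.3, the last property is impossible for general $P$, where error $\epsilon p$ can require $c\,\epsilon^{-2\alpha_0-1}$ nodes.

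## 5 Conclusion

We have shown that every mixed membership Dirichlet model with known overlap can be learned in polynomial time, from a number of nodes nearly linear in the number of communities. The overlap determines the exponent of the accuracy, and no rank, separation or balance condition is needed.

Several questions remain. Our lower bound matches at $k\asymp n^{1/(2\alpha_0+1)}$, and we do not know the exact rate for other scalings of $k$. Our running time is a large polynomial. It would also be useful to determine when $\alpha_0$ can be estimated along with the model, and which other membership distributions admit such a result.

## Appendix A: Proof of Lemma 4.1

All $x_u$ and $b_i$ have norm at most $2N\sigma$, and $\hat H$ is supported on sample points. Hence an event of probability $O(1/N)$ contributes $O(\sigma)$ to the expected error, and we may assume that $N$ is large. The initial increase of $R$ changes the claimed bound by $\tilde O(\sigma)$.

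**Overwriting rare communities:** Suppose that the columns of $F$ for communities of total weight $\omega$ are replaced by another column of $F$. Each Bernoulli mean changes by at most $\omega$ in expectation. The old and new samples can thus be coupled to agree with probability at least $1-2N^2\omega$, and only mass $\omega$ of $H$ moves. Applying this with $\omega\le N^{-4}$, we assume from now on that $\|b_i-x_0\|\le R$ for all $i$.

### A.1 Candidates

**Lemma A.1.** *There is a probability measure $H^*$ on at most $k$ sample points, independent of $\Omega$, with*
$$\mathbb E\,W_1(H^*,H)\le2W_1(H,H_k)+\sigma+2R(k/N)^{1/\bar\alpha}.$$

*Proof:* Project the atoms $y_c$ of $H_k$ onto the ball, and group the communities by their nearest atom. Let $\bar w_c$ and $\bar\pi_u(c)$ be the group totals, discarding empty groups. Then $\sum_c\sum_{i\in c}w_i\|b_i-y_c\|\le W_1(H,H_k)$.

Let $u(c)$ maximize $\bar\pi_u(c)$, and put $H^*:=\sum_c\bar w_c\delta_{x_{u(c)}}$. By (2), $\Pr[\bar\pi_u(c)\ge1-t]\ge\bar w_ct^{\bar\alpha}$ for $t\in[0,1]$. Therefore
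$$\mathbb E[1-\bar\pi_{u(c)}(c)]\le\int_0^\infty e^{-N\bar w_ct^{\bar\alpha}}dt\le(N\bar w_c)^{-1/\bar\alpha}.$$
Given the memberships, $\|x_u-\sum_i\pi_u(i)b_i\|$ has mean at most $\sigma$. Also, $\mathbb E[\pi_u(i)\mid\bar\pi_u]=\bar\pi_u(c)w_i/\bar w_c$ for $i\in c$. Thus
$$\mathbb E\|x_{u(c)}-y_c\|\le\sigma+\sum_{i\in c}\frac{w_i}{\bar w_c}\|b_i-y_c\|+2R(N\bar w_c)^{-1/\bar\alpha}.$$
Multiply by $\bar w_c$, sum over $c$, and use $\sum_c\bar w_c^{1-1/\bar\alpha}\le k^{1/\bar\alpha}$. $\square$

### A.2 Properties of Cell Vectors

**Lemma A.2.**

1. *Each $q_s(\delta_x)$ has at most $3L^D$ nonzero entries. Moreover, $\sum_m|\partial^\gamma\varphi(y-m)|\le2^{|\gamma|}$ for all $y$ and all multi-indices with $|\gamma|\le J$.*
2. *Let $\mu,\mu'$ be probability measures on $\{x:\|\Omega(x-x_0)\|_\infty\le2\ell R\}$. Their Wasserstein distance for the cost $\|\Omega(x-x')\|_\infty$ is at most $3L\big(3s_*+\sum_ss\|q_s(\mu)-q_s(\mu')\|_1\big)$.*
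3. *For a random function $e$ with $e(\xi)=O((1+\|\xi\|_\infty)^J)$,*
$$\mathbb E\|\mathcal Te\|_2^2\le L^{-D}\sup_\xi\ \min(1,2/\|\xi\|_\infty)^{2J}\,\mathbb E|e(\xi)|^2.$$

*Proof:* (1) The support of $\varphi_1$ is $[0,L+2J+1]\subset[0,2L]$. So there are at most $(L+2J+2)^D=L^D(1+1/D)^D$ nonzero entries. Any density convolved with the uniform law on $[0,1]$ has integer translates summing to one. The $j$-th derivative of $\varphi_1$ is the $j$-th finite difference of such a density, which gives the second claim.

(2) Twice a uniform variable is distributed as a uniform variable plus a fair bit. Hence $\varphi(y/2)=\sum_lc_l\varphi(y-l)$, where the $c_l\ge0$ are supported on $l\in[0,2L]^D$ and sum to one on each residue class modulo $2\mathbb Z^D$.

Let $f$ be $1$-Lipschitz for $\|\cdot\|_\infty$ with $f(0)=0$, and put $f_s(y):=\sum_mf(sm)\varphi(y/s-m)$. Then $|f_s-f|\le2Ls$. By the refinement identity,
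$$f_s(y)-f_{2s}(y)=\sum_m\Big[f(sm)-\sum_{m'}c_{m-2m'}f(2sm')\Big]\varphi(y/s-m),$$
and each bracket is at most $2Ls$ in magnitude. At the coarsest scale $s=\ell R$, the coefficients $f(sm)$ which matter are at most $3Ls$ in magnitude. Integrate the telescoping sum against the image of $\mu-\mu'$. The finest scale is below $2s_*$, so Kantorovich duality gives the claim.

(3) Let $\mathrm{sinc}\,t:=\sin t/t$. We have $|\hat\varphi_1(t)|=d(t)\,\mathrm{sinc}^{2J+2}(t/2)$, where $d(t):=|\sin(Lt/2)/(L\sin(t/2))|$ is $2\pi$-periodic. Since $\sum_l\mathrm{sinc}^2(t/2+\pi l)=1$, it follows that $\sum_l|\hat\varphi_1(t+2\pi l)|\le d(t)$. Parseval's identity on the torus and Cauchy–Schwarz now give
$$\|\mathcal Te\|_2^2=\int_{[-\pi,\pi]^D}\Big|\sum_{l\in\mathbb Z^D}(\hat\varphi e)(\xi+2\pi l)\Big|^2\frac{d\xi}{(2\pi)^D}\le\int_{\mathbb R^D}|e(\xi)|^2\prod_{j\le D}\frac{\mathrm{sinc}^2(L\xi_j/2)\,\mathrm{sinc}^{2J}(\xi_j/2)}{2\pi}\,d\xi.$$
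Finally, $\int\mathrm{sinc}^2(Lt/2)\,dt=2\pi/L$. $\square$

### A.3 Effect of Edge Noise

In this subsection and the next, we fix a scale $s$ and a matrix $\Omega$ such that
$$\|\Omega a_v\|_1\le\ell\|a_v\|\ \text{ for all }v,\qquad\|\Omega(b_i-x_0)\|_1\le\ell R\ \text{ for all }i.\tag{4}$$
Put $\eta:=16\ell\sigma/s\le1/(8(\alpha_0+J))$. For $\xi\in[-8,8]^D$, let
$$t_i:=\langle\xi,\Omega(b_i-x_0)\rangle/s,\qquad\theta_v:=\langle\xi,\Omega a_v\rangle/s,\qquad\zeta:=\sum_v\theta_v\big(G_v-(F\pi)_v\big).$$
Define $T,r_i,\Psi,S$ as in Section 2.2. Then $|t_i|\le\rho-1$, and $\tilde T$ is $T+\zeta$ clipped to $[-\rho,\rho]$.

On the contour, $1\le|z-t|\le3\rho$ for all $t\in[-\rho,\rho]$. We ignore the two real points of the contour. Since $\rho\le9N^{1/(2\bar\alpha)}$,
$$|\Psi(z)|\ge(3\rho)^{-\alpha_0}\ge cN^{-1/2}.\tag{5}$$

Let $M_0:=\mathbb E(z-\tilde T)^{-\alpha_0}$, $M_1:=\mathbb E(z-\tilde T)^{-\alpha_0-1}$ and $\tilde S:=M_1/M_0$.

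**Lemma A.3 (Noise is not amplified).** *On the contour, $|M_0|\ge c\rho^{-\alpha_0}$ and $|\tilde S|\le2$, and $\oint|\tilde S|\,|dz|\le C\log N$. Moreover, there is a function $\psi^\circ$ on $\mathbb R^D$ such that $|I_\rho\tilde S-\psi^\circ(\xi)|\le1/N$ on the cube, and*
$$|\psi^\circ(\xi)|\le2\max(1,\|\xi\|_\infty/16)^J,\qquad\|\mathcal T\psi^\circ-q_s(H)\|_1\le C\eta^2.$$

*Proof:* For a power series in the variables $\xi_1,\dots,\xi_D,r_1,\dots,r_K$, let $\|\cdot\|_*$ be the sum of its absolute coefficients, with weight $16^j$ on monomials of degree $j$ in $\xi$. This norm is submultiplicative. It bounds the value of the series for $\xi$ in the cube and $z$ on the contour. By (4), $\max_v\|\theta_v\|_*\le\eta$ and $p\sum_v\|\theta_v\|_*^2\le\eta^2$.

**Moments of the noise:** For a Bernoulli variable $G$ with mean $W$, and $l\ge2$,
$$\mathbb E(G-W)^l=W(1-W)\sum_{j=0}^{l-2}(1-W)^j(-W)^{l-2-j}.$$
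Write $W=\sum_iF_{vi}\pi(i)$ and $1-W=\sum_i(1-F_{vi})\pi(i)$. The right side becomes a form of degree $l$ in $\pi$, whose coefficient tensor has entries at most $(l-1)p$ in magnitude. The multinomial theorem then gives
$$\mathbb E[\zeta^j\mid\pi]=\sum_{i_1,\dots,i_j}\mu_{i_1\dots i_j}(\xi)\,\pi(i_1)\cdots\pi(i_j).$$
Here each $\mu_{i_1\dots i_j}$ is a polynomial, and $\|\mu_{i_1\dots i_j}\|_*/j!$ is at most the coefficient of $x^j$ in
$$\prod_v\Big(1+p\sum_{l\ge2}\frac{l-1}{l!}\big(\|\theta_v\|_*x\big)^l\Big).$$
Since $\sum_{l\ge2}(l-1)/l!=1$, this product is at most $e$ at $x=1/\eta$. Therefore
$$\|\mu_{i_1\dots i_j}\|_*\le e\,j!\,\eta^j,\qquad\text{and in particular}\qquad\mathbb E\zeta^J\le e\,8^{-J}.\tag{6}$$

**Expansion of the transforms:** For $b\in\{\alpha_0,\alpha_0+1\}$, with $(b)_j$ the rising factorial,
$$\Big|(z-\tilde T)^{-b}-\sum_{j<J}\frac{(b)_j}{j!}\zeta^j(z-T)^{-b-j}\Big|\le2^{b+1}\big(2^{-J}+(4|\zeta|)^J\big).$$
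To see this, note that $\sum_j\frac{(b)_j}{j!}2^{-j}=2^b$. If $|\zeta|\le1/4$, there is no clipping, and the binomial series has tail at most $2^{b-J}$. Otherwise, the first term is at most $1$ and the sum is at most $2^b(4|\zeta|)^J$.

By (6), and because $J$ is even, the right side has mean $O(2^{-J})=O(N^{-4})$. Take expectations and apply Proposition 2.1. When $b=\alpha_0+1$, first multiply by $\sum_i\pi(i)=1$. The terms with $j=1$ vanish, and we get
$$M_0=\Psi\cdot(1+E_0)+O(N^{-4}),\qquad M_1=\Psi\cdot(S+E_1)+O(N^{-4}),$$
where
$$E_0:=\sum_{j=2}^{J-1}\frac{(\alpha_0)_j}{j!}\sum_{i_1,\dots,i_j}\mu_{i_1\dots i_j}(\xi)\;\mathbb E\prod_{l=1}^j\pi(i_l)r_{i_l}.$$
The polynomial $E_1$ is the same, with $(\alpha_0+1)_j$ in place of $(\alpha_0)_j$ and an extra factor $\sum_i\pi(i)r_i$ inside the expectation. By (6), both have norm at most
$$e\sum_{j=2}^{J-1}(\alpha_0+1)_j\,\eta^j\le4(\alpha_0+2)^2\eta^2\le1/16.$$
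Together with (5), this gives the bound on $M_0$.

The factor $\Psi$ cancels in the ratio, so
$$\tilde S=S+\Xi+O(N^{-3}),\qquad\Xi:=(E_1-SE_0)\sum_{l\ge0}(-E_0)^l,\qquad\|\Xi\|_*\le\min(C\eta^2,\ 2/15).$$
Hence $|\tilde S|\le2$. Every monomial of $S+\Xi$ contains some $r_i$, and $\oint|r_i|\,|dz|\le C\log N$. This bounds $\oint|\tilde S|\,|dz|$.

**Structure of the bias:** Delete from $\Xi$ the monomials of degree at least $J$ in $\xi$, and call the result $\Xi'$. On the cube, this changes the value by at most $2^{-J}$. The Hermite–Genocchi formula for divided differences gives
$$I_\rho(r_{i_1}\cdots r_{i_d})=\mathrm i^{\,d-1}\int\exp\Big(\mathrm i\sum_l\lambda_lt_{i_l}\Big)d\lambda,$$
where $\lambda$ ranges over the probability simplex, with total mass $1/(d-1)!$. Each $t_i$ is linear in $\xi$. The right side is thus the characteristic function of a complex measure on $\mathbb R^D$ of total variation at most one. Summing over monomials,
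$$I_\rho(S+\Xi')=\sum_iw_ie^{\mathrm it_i}+\sum_{|\gamma|<J}(\mathrm i\xi)^\gamma\int e^{\mathrm i\langle\xi,y\rangle}\nu_\gamma(dy),\qquad\sum_\gamma16^{|\gamma|}\|\nu_\gamma\|_{TV}\le\|\Xi\|_*.$$
Define $\psi^\circ(\xi)$, for all $\xi\in\mathbb R^D$, as the right side of this equation. The growth bound follows at once. The approximation on the cube holds because the contour has length $O(\sqrt N)$. Finally,
$$\big(\mathcal T\psi^\circ-q_s(H)\big)(m)=\sum_\gamma\int\partial^\gamma\varphi(y-m)\,\nu_\gamma(dy),$$
which has $\ell_1$ norm at most $\|\Xi\|_*$ by Lemma A.2(1). $\square$

### A.4 Sampling Error

**Lemma A.4.** *Under (4), $\ \mathbb E\|\mathcal T(\hat\psi_s-\psi^\circ)\|_2^2\le CL^{-D}\rho^{2\bar\alpha}N^{-1}\log^2N$.*

*Proof:* Fix $\xi$ in the cube. Let $\hat M_0,\hat M_1$ be the empirical versions of $M_0,M_1$, and put $d_j:=(\hat M_j-M_j)/M_0$. Then $\hat S=[(\tilde S+d_1)/(1+d_0)]_3$, and
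$$\big|\hat S-\tilde S-(d_1-\tilde Sd_0)\big|\le C(|d_0|^2+|d_1|^2).$$
When $|d_0|+|d_1|\le1/10$, the projection is inactive and this is a Taylor bound. Otherwise it follows from $|\hat S-\tilde S|\le5$.

The linear term $Z_1:=I_\rho(d_1-\tilde Sd_0)$ is an average of $N$ independent centered variables. By Lemma A.3, each has magnitude at most
$$C\rho^{\alpha_0}\oint\big(|z-\tilde T_u|^{-1}+|\tilde S|\big)|dz|\le C\rho^{\alpha_0}\log N.$$
The remainder $Z_2:=I_\rho(\hat S-\tilde S)-Z_1$ satisfies
$$\mathbb E|Z_2|\le\frac{C\rho^{2\alpha_0}}N\,\mathbb E\oint|z-\tilde T|^{-2\alpha_0}|dz|\le\frac{C\rho^{2\bar\alpha}}N\,\mathbb E\oint|z-\tilde T|^{-2\bar\alpha}|dz|\le\frac{C\rho^{2\bar\alpha}}N.$$
Since $|\psi^\circ(\xi)|\le2$, we have $|\hat\psi_s-\psi^\circ|\le|Z_1|+\min(5,|Z_2|)+1/N$. Using $\min(5,x)^2\le5x$, its mean square is at most $C\rho^{2\bar\alpha}N^{-1}\log^2N$.

Outside the cube, $\hat\psi_s=0$ and $(2/\|\xi\|_\infty)^{2J}|\psi^\circ|^2\le4\cdot16^{-J}$. Now apply Lemma A.2(3). $\square$

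### A.5 Completing the Proof

**Good projections:** For a fixed $y\ne0$, Gaussian tail and density bounds give
$$\Pr\big[\|\Omega y\|_1>\ell\|y\|\big]\le N^{-7},\qquad\Pr\big[\|\Omega y\|_\infty<\|y\|/\log^3N\big]\le(\log N)^{-3D}\le N^{-3}.$$
With probability $1-O(1/N)$, therefore, (4) holds except for communities of weight at most $N^{-3}$. We apply Lemmas A.3 and A.4 to the sample obtained by overwriting those communities. It agrees with the actual sample with probability $1-O(1/N)$.

Outside an event of probability $O(1/N)$, we thus have at every scale, on $\mathcal C_s$,
$$\mathrm{Re}\,\mathcal T\hat\psi_s=q_s(H)+\beta_s+e_s,\qquad\|\beta_s\|_1\le C\eta^2+C/N,$$
where $e_s$ obeys the bound of Lemma A.4. The term $C/N$ covers the overwriting and the numerical integration.

Outside another such event, two further properties hold. First, $\|\Omega(x_u-x_{u'})\|_\infty\ge\|x_u-x_{u'}\|/\log^3N$ for all pairs. Second, $\|\Omega(x_u-x_0)\|_\infty\le2\ell R$ for all $u$. The latter follows from (6) at the coarsest scale, with $\xi$ a coordinate vector.

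**Thresholding:** Suppose that $q$ is supported on a set $\mathcal A$, and that $\hat q$ keeps the $|\mathcal A|$ largest entries of $q+d$, on a set $\mathcal B$. Then
$$\|q_{\mathcal A\setminus\mathcal B}\|_1\le\|(q+d)_{\mathcal A\setminus\mathcal B}\|_1+\|d_{\mathcal A\setminus\mathcal B}\|_1\le\|d_{\mathcal B\setminus\mathcal A}\|_1+\|d_{\mathcal A\setminus\mathcal B}\|_1,$$
so $\|\hat q-q\|_1\le2\|d_{\mathcal A\cup\mathcal B}\|_1$. The vector $q_s(H^*)$ is supported on at most $3kL^D$ points of $\mathcal C_s$. Hence
$$s\|\hat q_s-q_s(H^*)\|_1\le2s\|q_s(H)-q_s(H^*)\|_1+2s\|\beta_s\|_1+2s\sqrt{6kL^D}\,\|e_s\|_2.\tag{7}$$

We bound the expectations of the three terms in (7).

- By Lemma A.2(1), $s\|q_s(\delta_x)-q_s(\delta_{x'})\|_1\le2\|\Omega(x-x')\|_1$. Since $H^*$ is independent of $\Omega$, the first term has mean at most $4D\,\mathbb EW_1(H,H^*)$.
- Since $s\eta^2\le s\eta=16\ell\sigma$, the second term is $\tilde O(\sigma+R/N)$.
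- Since $s\rho\le9\ell R$ and $\rho\le9(N/k)^{1/(2\bar\alpha)}$, the third term has mean $\tilde O\big(R\rho^{\bar\alpha-1}\sqrt{k/N}\big)=\tilde O\big(R(k/N)^{1/(2\bar\alpha)}\big)$.

**Fitting a measure:** The measure $H^*$ is feasible in step 4 of Procedure 1, so
$$\sum_ss\|q_s(\tilde H)-q_s(H^*)\|_1\le2\sum_ss\|\hat q_s-q_s(H^*)\|_1.$$
Lemma A.2(2), the lower bound on projected distances and (7) now give
$$\mathbb EW_1(\tilde H,H^*)=\tilde O\big(\mathbb EW_1(H,H^*)+\sigma+R(k/N)^{1/(2\bar\alpha)}\big).$$
The support of $H^*$ is a feasible set of centers in step 5, so $W_1(\hat H,\tilde H)\le CW_1(\tilde H,H^*)$. Lemma A.1 and the triangle inequality complete the proof. $\square$

## Appendix B: Proofs of Theorems 4.1 and 4.2

Both losses are at most $2p$. The theorems are therefore trivial unless $n$ is large and $np\ge k\log n$, which we assume. Put $\varepsilon_0:=\Delta_k+\sqrt{kp\log n/n}$. The *profile* of community $i$ is
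$$b_i:=N^{-1/2}\big(\tilde V^\top\Pi_A^\top P^\top e_i,\ \tilde U^\top\Pi_X^\top Pe_i\big),\qquad\|b_i\|\le\sqrt2\,p.$$
Let $B$ be the matrix with these columns, and let $H:=\sum_iw_i\delta_{b_i}$.

### B.1 Analysis of the Embedding

**Lemma B.1.** *There are vectors $f_i,g_i\in\mathbb R^k$, determined by $\Pi_X,\Pi_A$ and $G_{X,A}$, with the following properties. The pair $(f_i,g_i)$ takes at most $k$ values, $\sum_iw_if_if_i^\top\preceq\kappa I$, and $\sum_iw_ig_ig_i^\top\preceq\kappa I$. Each of the following has expectation at most $C\varepsilon_0^2$:*
$$\text{(a)}\ \sum_iw_i\|b_i-(\Lambda f_i,\Lambda g_i)\|^2,\qquad\text{(b)}\ \sum_{i,j}w_iw_j(P_{ij}-f_i^\top\Lambda g_j)^2,\qquad\text{(c)}\ \frac1n\sum_u\|x_u-B\pi_u\|^2.$$

*Proof:* The matrix Bernstein inequality gives $\mathbb E\|G-\Pi^\top P\Pi\|^2\le Cnp\log n$, since the missing diagonal contributes at most $p$ to the norm. As $\|\tilde U\|_F^2,\|\tilde V\|_F^2\le k$, this proves (c).

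**Low-rank approximation:** Let $P'$ attain $\Delta_k$. Put $M:=\Pi_X^\top P\Pi_A/N$, $M':=\Pi_X^\top P'\Pi_A/N$ and $\hat M:=U\Lambda V^\top$. By Jensen's inequality, $\mathbb E\|M-M'\|_F^2\le\Delta_k^2$. The matrix $\hat M$ is at least as close to $G_{X,A}/N$ as $M'$ is, and $\hat M-M'$ has rank at most $2k$. Therefore
$$\|\hat M-M\|_F^2-\|M'-M\|_F^2\le2\sqrt{2k}\,\|G_{X,A}/N-M\|\,\big(\|\hat M-M\|_F+\|M'-M\|_F\big).$$
It follows that $\mathbb E\|\hat M-M'\|_F^2\le C\varepsilon_0^2$.

**From nodes to groups:** Merge the communities within each group of $P'$. This gives a matrix $\bar P$, sizes $\bar w$ and memberships $\bar\pi_u\sim\mathrm{Dir}(\alpha_0\bar w)$. With $W:=\mathrm{Diag}(\bar w)$, we have $\mathbb E\bar\pi\bar\pi^\top\succeq W/(\alpha_0+1)$.

Let $\lambda:=C\log n/N$. After normalizing their mean to the identity, the matrices $\bar\pi_u\bar\pi_u^\top+\lambda I$ have norm at most $1+1/\lambda$. By the matrix Chernoff bound, with probability $1-n^{-3}$,
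$$W\preceq\kappa\big(\bar\Pi_X\bar\Pi_X^\top/N+\lambda I\big),$$
and likewise for $A$. If this fails, take $f_i=g_i=0$, at negligible cost.

An inequality $W\preceq\kappa ZZ^\top$ implies that $W^{1/2}=\Theta Z^\top$ for some $\Theta$ with $\|\Theta\|\le\sqrt\kappa$. Taking $Z=[\bar\Pi_X/\sqrt N,\ \sqrt\lambda I]$, we obtain
$$W^{1/2}=\Theta_X\bar\Pi_X^\top/\sqrt N+Z_X,\qquad\|\Theta_X\|\le\sqrt\kappa,\qquad\|Z_X\|\le\sqrt{\kappa\lambda},$$
and likewise for $A$. For $i$ in group $c$, let $f_i^\top$ and $g_i^\top$ be the $c$-th rows of $W^{-1/2}\Theta_XU$ and $W^{-1/2}\Theta_AV$. The second moment bounds follow.

Put $O:=\bar P\bar\Pi_A/\sqrt N$. Both $O$ and $W^{1/2}\bar P$ have Frobenius norm at most $p\sqrt k$. Write $\approx$ for equality up to a matrix of expected squared Frobenius norm at most $C\varepsilon_0^2$. Then
$$W^{1/2}O=\Theta_XM'+Z_XO\approx\Theta_XU\Lambda V^\top,\tag{8}$$
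$$W^{1/2}\bar PW^{1/2}=W^{1/2}O\,\Theta_A^\top+W^{1/2}\bar PZ_A^\top\approx(\Theta_XU)\Lambda(\Theta_AV)^\top.$$
The second relation and the definition of $\Delta_k$ prove (b).

Multiplying (8) by $V$ proves (a) for the first half of the profile, but with $P'$ and $V$ in place of $P$ and $\tilde V$. Restoring $P$ costs at most $\Delta_k$ in root mean square, by Jensen's inequality. At most $1/p$ rows of $V$ were set to zero, so restoring $\tilde V$ moves each profile by at most $p\sqrt{1/(pN)}\le C\varepsilon_0$. The second half of the profile is symmetric. $\square$

**Lemma B.2.** $\mathbb E\,W_1(\hat H,H)=\tilde O(\varepsilon)$.

*Proof:* Condition on $\Pi_X,\Pi_A,G_{X,A}$ and $x_o$. The points $x_u$, $u\in Y$, then have the form required by Lemma 4.1. The $a_v$ are the rows of $\tilde V/\sqrt N$ and $\tilde U/\sqrt N$, padded with zeros, and they satisfy both bounds with $\sigma^2=2kp/N$.

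It remains to check the radius. Fix $i$ and put $y:=e_i-\pi_o$, so that $|y|_P\le R$. We have
$$\|By\|^2\le\frac1N\sum_{v\in A}(y^\top P\pi_v)^2+\frac1N\sum_{v\in X}(\pi_v^\top Py)^2.$$
Given $\pi_o$, the summands are independent and at most $p^2$, and the right side has mean at most $|y|_P^2$. Bernstein's inequality gives $\|By\|^2\le2R^2+O(p^2\log n/N)$ with probability $1-n^{-6}$. The matrix version gives $\|x_o-B\pi_o\|=O(\sigma\log n)$ with the same probability.

By Markov's inequality, with probability $1-O(n^{-2})$, the communities with $\|b_i-x_o\|>2R+C_0\sigma\log n$ have weight at most $N^{-4}$. The exceptional event costs $O(\sigma)$. Apply Lemma 4.1 with $H_k:=\sum_iw_i\delta_{(\Lambda f_i,\Lambda g_i)}$, and use Lemma B.1(a). $\square$

### B.2 Reconstruction of $P$

*Proof of Theorem 4.1:* Let $(l,i)\sim Q$ be an optimal coupling for $W_1(\hat H,H)$, and put $\omega:=\mathbb E_Q\|\hat b_l-(\Lambda f_i,\Lambda g_i)\|$. By Lemmas B.1 and B.2, $\mathbb E\omega=\tilde O(\varepsilon)$.

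By Jensen's inequality, the conditional means of $(f_i,g_i)$ given $l$ are feasible in step 4 of Algorithm 1, with cost at most $\omega$. Hence
$$\mathbb E_Q\|(\Lambda\hat f_l,\Lambda\hat g_l)-(\Lambda f_i,\Lambda g_i)\|\le2\omega.$$
For an independent pair $(m,j)\sim Q$,
$$\hat f_l^\top\Lambda\hat g_m-f_i^\top\Lambda g_j=(\Lambda\hat f_l-\Lambda f_i)^\top\hat g_m+f_i^\top(\Lambda\hat g_m-\Lambda g_j).$$
The second moment bounds give $\mathbb E_Q|y^\top\hat g_m|\le\sqrt\kappa\|y\|$ and $\mathbb E_Q|f_i^\top y|\le\sqrt\kappa\|y\|$ for any fixed $y$. The left side therefore has mean absolute value at most $4\sqrt\kappa\,\omega$. Add Lemma B.1(b), and note that clipping to $[0,p]$ only reduces the error. $\square$

### B.3 Reconstruction of $\Pi$

*Proof of Theorem 4.2:* Let $\hat B$ have columns $\hat b_l$. Put $w':=\frac1n\sum_u\pi_u$ and $H':=\sum_iw'_i\delta_{b_i}$. Since $K\le k$, we have $\mathbb E\|w'-w\|_1\le\sqrt{k/n}$, and so $\mathbb EW_1(H',\hat H)=\tilde O(\varepsilon)$.

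An optimal coupling of $H'$ and $\hat H$ defines a Markov kernel taking $w'$ to $\hat w$. Applying it to each $\pi_u$ gives a feasible point in step 5 of Algorithm 1. Consequently,
$$\frac1n\sum_u\|\hat B\hat\pi_u-B\pi_u\|\le\frac2n\sum_u\|x_u-B\pi_u\|+W_1(H',\hat H),\tag{9}$$
and the right side has mean $\tilde O(\varepsilon)$.

Put $y_i:=\big((\sqrt{w_j}P_{ij})_j,(\sqrt{w_j}P_{ji})_j\big)$, so that $|v|_P=\|\sum_iv_iy_i\|$. Define the linear map
$$\mathcal L(b,b'):=\big((\sqrt{w_j}\,g_j^\top b)_j,\ (\sqrt{w_j}\,f_j^\top b')_j\big),\qquad\|\mathcal L\|\le\sqrt\kappa.$$
The errors $d_i:=\|y_i-\mathcal Lb_i\|$ are at most $Cp$. By Lemma B.1(a) and (b), $\mathbb E\sum_iw_id_i\le C\varepsilon_0$. The same bound then holds with $w'$ in place of $w$.

Let $\tau(l)$ minimize $\|\mathcal L\hat b_l-y_i\|$ over $i$. By the constraint in step 5,
$$\frac1n\sum_u|\tau\hat\pi_u-\pi_u|_P\le\sum_l\hat w_l\|y_{\tau(l)}-\mathcal L\hat b_l\|+\frac{\sqrt\kappa}n\sum_u\|\hat B\hat\pi_u-B\pi_u\|+\sum_iw'_id_i.$$
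The first term is at most $\sqrt\kappa\,W_1(\hat H,H)+\sum_iw_id_i$. With (9), all three terms have mean $\tilde O(\varepsilon)$. $\square$

## Appendix C: Proof of Theorem 4.3

**Construction:** Let $h:=1/k$ and $m:=\lceil2\alpha_0\rceil$, and let $\gamma\in(0,1]$ be a small constant. Divide $[0,1]$ into $k$ cells of length $h$. Inside $[1/3,2/3]$, choose at least $ck$ disjoint blocks of $m+1$ consecutive cells. Give each block a sign $\omega_\beta=\pm1$, and give its $j$-th cell the mass
$$h\Big(1+\gamma\,\omega_\beta(-1)^j\binom mj2^{-m-1}\Big),\qquad0\le j\le m.$$
Every other cell has mass $h$. Let $H_\omega$ either spread each mass uniformly over its cell, or place it at the midpoint. We treat both versions together. All cell masses lie in $[h/2,3h/2]$, and the moments of order below $m$ of each block do not depend on its sign.

Index the communities by $s\in[0,1]$, with sizes $H_\omega$ and connectivity $P(s,t):=p(s+t)/2$, which has rank two. The midpoint version has $k$ communities. The uniform version becomes a Lipschitz model after reparametrization by the quantile function, which is $2$-Lipschitz. In either version, the edge probabilities are $p(X_u+X_v)/2$, where the $X_u:=\int s\,\pi_u(ds)$ are independent. The network is generated from the $X_u$ by a rule which does not depend on $\omega$.

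**Lemma C.1.** *If $\omega$ and $\omega'$ differ in one block, the two laws of $X_u$ have squared Hellinger distance at most $C\gamma h^{2\alpha_0+1}$.*

*Proof:* Write $X$ for $X_u$, and let $\Gamma\sim\mathrm{Gamma}(\alpha_0)$ be independent of it. By the Markov–Krein identity, which passes to general base measures by approximation, $\Gamma(X-x)$ has characteristic function
$$\Phi_x(\xi)=\exp\Big(-\alpha_0\int\log\big(1-\mathrm i\xi(s-x)\big)H_\omega(ds)\Big).$$
The real part of the logarithm is at least $\max(0,\log|\xi(s-x)|)$. Discard the mass within distance $h$ of $x$, which is at most $5h$. For $|\xi|\ge1$, the integral then has real part at least $(1-5h)\log|\xi|-C$. Since $h^{-h}\le C$, we get for small $h$
$$|\Phi_x(\xi)|\le C(1+|\xi|)^{-\alpha_0}(1+h|\xi|)^{(\alpha_0-1)/2}.\tag{10}$$
The same bound holds for convex combinations of the measures $H_\omega$.

**The density:** The bound (10) is integrable, so $\Gamma(X-x)$ has a bounded density $g_x(y)$, jointly continuous in $x$ and $y$. For a continuous compactly supported $\phi$, a change of variables gives $\int\phi(x)g_x(y)\,dx=\mathbb E[\Gamma^{-1}\phi(X-y/\Gamma)]$. Setting $y=0$ shows that $X$ has density
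$$f(x)=\frac{\alpha_0-1}{2\pi}\int\Phi_x(\xi)\,d\xi,$$
a formula of Regazzini et al. (2002).

We claim that $f\ge c$ on $[1/4,3/4]$. By (2), $X\overset d=(1-t)I+tX'$ with $I\sim H_\omega$. A second use of (2) shows that the event $\{I\le1/8,\ X'\ge7/8\}$ has probability at least $c$. On this event, each $x\in[1/4,3/4]$ corresponds to some $t\in[1/8,1]$, where the density of $t$ is at least $c$. This proves the claim.

**The difference of densities:** Put $\nu:=H_{\omega'}-H_\omega$ and $U:=\int\log(1-\mathrm i\xi(s-x))\,\nu(ds)$, and use primes for quantities under $\omega'$. Differentiating along the segment between the two measures bounds $|\Phi'_x-\Phi_x|$ by $\alpha_0|U|$ times the right side of (10).

The measure $\nu$ has total variation at most $C\gamma h$, is supported on an interval of length $Ch$, and annihilates polynomials of degree below $m$. The logarithm varies by at most $C\log(2+h|\xi|)$ on that interval. Its $m$-th derivative in $s$ is at most $C\min(|\xi|,1/|s-x|)^m$ in magnitude. Let $d$ be the larger of $h$ and the distance from $x$ to the block. Taylor's theorem and the variation bound give
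$$|U|\le C\gamma h\cdot\begin{cases}(h|\xi|)^m,&|\xi|\le1/d,\\(h/d)^m\log(2+h|\xi|),&|\xi|>1/d.\end{cases}$$
Integrating against (10), and using $h\le d$, yields
$$|f'(x)-f(x)|\le C\gamma h\,(h/d)^md^{\alpha_0-1}=C\gamma h^{\alpha_0}(h/d)^{m+1-\alpha_0}.$$
Hence $\int_{1/4}^{3/4}(f'-f)^2/f\le C\gamma^2h^{2\alpha_0+1}$. On the rest of $[0,1]$ we have $d\ge1/12$, so $|f'-f|\le C\gamma h^{m+1}\le C\gamma h^{2\alpha_0+1}$. The lemma follows, because $(\sqrt{f'}-\sqrt f)^2$ is at most both $(f'-f)^2/f$ and $|f'-f|$. $\square$

*Proof of Theorem 4.3:* We have $nh^{2\alpha_0+1}\le1$. By Lemma C.1, for a small constant $\gamma$, the laws of the network under neighboring sign vectors are within total variation distance $1/2$.

Every $H_\omega$ has mean $1/2$, so community $s$ has average connectivity $p(s+1/2)/2$. Given any estimate $(\hat P,\hat w)$, let $\hat F$ be the distribution function of $\frac2p(\hat P\hat w)_l-\frac12$ for $l\sim\hat w$. Let $F_\omega$ be the distribution function of $H_\omega$. Averaging over the second index in the definition of $\delta$ gives
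$$\delta\big((\hat P,\hat w),(P,H_\omega)\big)\ge\frac p2\int|\hat F-F_\omega|.$$
On each block, $F_\omega$ depends only on the sign of that block, and its two versions differ there by at least $c\gamma h^2$ in $L^1$. Assouad's lemma now gives worst-case risk at least $c\,p\,k\,h^2=c\,p/k$. $\square$

## Appendix D: Standard Results

**Matrix Bernstein inequality (Tropp, 2012):** Let $Z_j$ be independent centered $d_1\times d_2$ matrices with $\|Z_j\|\le b$. Let $v$ bound the norms of $\sum_j\mathbb EZ_jZ_j^\top$ and $\sum_j\mathbb EZ_j^\top Z_j$. Then
$$\Pr\Big[\big\|\textstyle\sum_jZ_j\big\|\ge t\Big]\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

**Matrix Chernoff bound (Tropp, 2012):** Consider $N$ independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $b$. Their average is at least $I/2$, except with probability at most $d\,e^{-N/(8b)}$.

**Assouad's lemma (Tsybakov, 2009, Chapter 2):** Consider laws indexed by $\omega\in\{\pm1\}^M$, with neighbors within total variation distance $1/2$. Suppose that the loss of any estimate is at least $\sum_\beta\ell_\beta(\omega_\beta)$, where $\ell_\beta\ge0$ and $\ell_\beta(+1)+\ell_\beta(-1)\ge a$. Then the worst-case risk is at least $Ma/4$.
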